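# Optimal Approximation for Submodular+Supermodular Maximization under a Proportional Fairness Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of $f+g$ under a fairness constraint, where $f$ is monotone submodular, $g$ is monotone supermodular, and both are normalized and given by value oracles. In terms of the total curvatures $c_f$ and $c^g$, the best known ratio is $\min\{1-c_f/e,\,1-c^g\}$. Suppose that every group has a budget of at least a $\rho$ fraction of its size, where $0<\rho\leqslant 1/2$. We give a randomized polynomial-time algorithm with expected ratio

$$\min\left\{1-c_f(1-\rho)^{1/\rho},\ \frac{1-c^g}{1-\rho c^g}\right\}-\epsilon .$$

This minimum is strictly larger than the known one unless $c^g=1$ or both functions are modular. For fixed $\rho$ and budgets that are exactly a $\rho$ fraction of the groups, exceeding it by a constant requires exponentially many queries. We also show that the guarantee does not extend to general matroids of the same density.

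**Key words:** submodular function; supermodular function; fairness constraint; total curvature; randomized rounding; query complexity

## 1 Introduction

A monotone submodular function can be maximized within a factor $1-1/e$ under a cardinality constraint [1] and under a matroid constraint [2]. The total curvature $c_f$ [3] measures how far such a function is from being modular. Sviridenko et al. [4] proved that $1-c_f/e$ is the optimal ratio in terms of this parameter.

Bai and Bilmes [5] added a monotone supermodular term and introduced its curvature $c^g$. For a matroid constraint, they showed that the greedy algorithm has ratio $(1-c^g)/(1+(1-c^g)c_f)$. For a cardinality constraint, the distorted greedy algorithm of Liu et al. [6], with the analysis corrected by Narang et al. [7], has ratio

$$\min\{1-c_f/e,\ 1-c^g\}. \tag{1}$$

For a matroid, the same ratio follows up to $\epsilon$ from Ref. [4] after replacing $g(S)$ by $\sum_{u\in S}g(\{u\})$. Pedramfar and Aggarwal [8] recently found the optimal ratios for the wider class of weakly DR-submodular functions with bounded curvature. By the hardness results in Refs. [4, 5], no polynomial-query guarantee that depends only on $c_f$ and $c^g$ can exceed Formula (1).

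A fairness constraint [9] divides the ground set $E$ into groups $E_j$ and allows $k_j$ elements from each. The standard choice is proportional representation, $k_j=\rho|E_j|$, where $\rho$ is the fraction of $E$ to be selected. Zhang et al. [10] studied submodular+supermodular maximization under this constraint. Their Theorem 1 gives the greedy ratio $(1-c^g)/(2-c^g)$ with $O(nk)$ queries, where $n=|E|$ and $k=\sum_jk_j$. They also gave threshold and streaming algorithms. We consider only the offline model.

None of these guarantees uses $\rho$. For a submodular objective and a single group, Filmus et al. [11] derived the ratio $1-(1-\rho)^{1/\rho}$ from the measured continuous greedy algorithm [12], and showed that it is tight when $1/\rho$ is an integer.

We determine the optimal ratio for the sum, for all curvatures and all $\rho\leqslant1/2$. It is

$$r(c_f,c^g,\rho)=\min\left\{1-c_f(1-\rho)^{1/\rho},\ \frac{1-c^g}{1-\rho c^g}\right\}. \tag{2}$$

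Whenever $k_j\geqslant\rho|E_j|$ for all $j$, our algorithm attains this ratio in expectation, up to $\epsilon$, with $O(nk\epsilon^{-2}\log(1/\rho))$ queries (Theorem 1). Unlike the greedy algorithm, it is randomized and queries $f$ and $g$ separately. The matching hardness holds on every sufficiently large constraint with $k_j=\rho|E_j|$ (Theorem 2). For example, when $c_f=1$, $c^g=0.4$, and $\rho=1/2$, the ratio of Ref. [10] is $0.375$, Formula (1) gives $0.6$, and the optimal ratio is $0.75$.

The main difficulty is to attain both terms of Formula (2) with one solution, because $f$ and $g$ call for different ways of spreading the budget. We resolve this by randomizing between two fractional solutions, obtained by moving mass between pairs of elements of the same group. Some use of the group structure is necessary, since Formula (2) is unattainable for laminar matroids (Proposition 1).

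Several ingredients come from earlier work. Mixing a fractional solution with the uniform vector, which corresponds to the constant slopes in Section 3, was used for coverage functions in Ref. [11]. We split off a modular part of $f$ as in Ref. [4], adapt the Poisson process argument of Ref. [13], and bound $g$ through its Lovász extension [14]. Passing linear upper bounds to an online learning algorithm follows Ref. [15], and the capped multiplicative update is from Ref. [16]. The hardness proofs follow the symmetry gap method [17].

Section 2 fixes the notation. Section 3 constructs the two fractional solutions. Section 4 gives the approximation algorithm, Section 5 proves the hardness results, and Section 6 concludes.

## 2 Preliminary

For a set function $f$ on $E$, write $f(u|S)=f(S\cup\{u\})-f(S)$, which is zero if $u\in S$. For a vector $w$, write $w(S)=\sum_{u\in S}w_u$. The indicator vector of $S$ is $\mathbf 1_S$, and $x^+=\max\{x,0\}$.

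**Definition 1** A function $f$ is normalized if $f(\varnothing)=0$, and monotone if all $f(u|S)$ are nonnegative. It is submodular if $f(u|S)\geqslant f(u|T)$ whenever $S\subseteq T$ and $u\notin T$, and supermodular if the reverse inequality always holds.

Let $h=f+g$, where $f$ is submodular, $g$ is supermodular, and both are normalized and monotone. Let $E_1,\ldots,E_l$ partition $E$, and let $1\leqslant k_j\leqslant|E_j|$ be integers. The problem is

$$\mathrm{OPT}=\max\{h(X):\ |X\cap E_j|\leqslant k_j\text{ for }j=1,\ldots,l\}. \tag{3}$$

We have value oracles for $f$ and $g$, and we count operations on real numbers at unit cost. The constraint has *density at least* $\rho$ if $k_j\geqslant\rho|E_j|$ for all $j$. Let

$$P=\{y\in[0,1]^E:\ y(E_j)=k_j\text{ for all }j\}.$$

**Definition 2** [3, 5] The total curvatures $c_f$ and $c^g$ are the smallest numbers in $[0,1]$ such that, for all $u\in E$,

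$$f(u|E\setminus\{u\})\geqslant(1-c_f)f(\{u\}),\qquad g(\{u\})\geqslant(1-c^g)\,g(u|E\setminus\{u\}).$$

Both can be computed with $O(n)$ queries.

Fix $\rho\in(0,1/2]$ and put

$$q=1-\rho,\qquad L=-\frac{\ln q}{\rho},\qquad b=e^{-L}=q^{1/\rho},\qquad \theta=1-qL.$$

The expansions $L=\sum_{i\geqslant0}\rho^i/(i+1)$ and $\theta/\rho=\sum_{i\geqslant0}\rho^i/((i+1)(i+2))$ show that both quantities increase with $\rho$. Evaluating at the endpoints gives

$$\begin{gathered}1<L\leqslant\ln4<1.39,\qquad \tfrac14\leqslant b<\tfrac1e,\qquad bL>0.3465,\\ \tfrac12+\tfrac\rho6\leqslant\tfrac\theta\rho<0.614,\qquad\theta\leqslant1-\ln2<0.307.\end{gathered} \tag{4}$$

Let $r=r(c_f,c^g,\rho)$ and $\delta=1-r$. If $r=0$, any feasible set suffices. If $r=1$, then $h$ is modular and sorting solves the problem. We therefore assume $0<r<1$ and define

$$a=\min\{1,\delta/b\},\qquad c=\frac{\delta}{q+\rho\delta},\qquad\gamma=1-c.$$

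Then $ab\leqslant\delta$, with equality unless $a=1$, and

$$\gamma=r(1-\rho c)=\frac{rq}{1-r\rho},\qquad\frac c\gamma=\frac{\delta}{rq}. \tag{5}$$

Formula (2) implies $a\geqslant c_f$ and $c\geqslant c^g$. We use $a$ and $c$ in place of the true curvatures.

The first lemma collects some elementary inequalities. For $s<1$, let $\Lambda(s)=-s-\ln(1-s)$.

**Lemma 1**

(i) The function $N(p)=1/(1-e^{-L/p})$ is convex for $p>0$.

(ii) The function $(1-y)^{1/y}$ is concave on $(0,1]$. In particular, it is at most $b-b\theta(y-\rho)/(\rho q)$.

(iii) If $0\leqslant s<1$ and $0\leqslant\alpha\leqslant1$, then $\Lambda(s)\geqslant s^2/(2-s)$ and $\Lambda(\alpha s)\leqslant\alpha^2\Lambda(s)$. If $S\geqslant0$, then $\frac{S^2}{2(1+2S/3)}\leqslant\Lambda(-S)\leqslant\frac{S^2}2$.

(iv) Let $W$ be a random variable with mean zero and $-1\leqslant W\leqslant M$. Put $H=2/p$ if $1\leqslant p\leqslant2$. Put $H=1/(1-x/3)$ if $p>2$ and $x=(p-2)M<3$. Then

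$$\ln\mathbb E(1+W)^p\leqslant\tfrac12p(p-1)H\,\mathbb EW^2.$$

**Proof** (i) We have $N'(p)=L^{-1}(v/\sinh v)^2$ with $v=L/(2p)$, and this increases with $p$.

(ii) Write the function as $e^{-G(y)}$, where $G(y)=\sum_{i\geqslant0}y^i/(i+1)$. The coefficient of $y^i$ in $(G')^2$ is a sum of $i+1$ terms, each at most $(i+1)/(i+2)$. Its coefficient in $G''$ is $(i+1)(i+2)/(i+3)$. Hence $(G')^2\leqslant G''$, which gives concavity. The stated bound is the tangent at $\rho$, because $G'(\rho)=\theta/(\rho q)$.

(iii) The first two bounds follow term by term from $\Lambda(s)=\sum_{i\geqslant2}s^i/i$. The three functions of $S$ vanish at zero, and their derivatives satisfy

$$\frac{36S+12S^2}{(6+4S)^2}\leqslant\frac S{1+S}\leqslant S.$$

(iv) By Taylor's formula,

$$(1+W)^p=1+pW+p(p-1)W^2\int_0^1(1-v)(1+vW)^{p-2}\,\mathrm dv.$$

For $p\leqslant2$, the integral is at most $\int_0^1(1-v)^{p-1}\mathrm dv=1/p$. For $p>2$, it is at most

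$$\int_0^1(1-v)e^{vx}\,\mathrm dv=\sum_{i\geqslant0}\frac{x^i}{(i+2)!}\leqslant\frac12\sum_{i\geqslant0}(x/3)^i.$$

Now take expectations and use $\ln(1+t)\leqslant t$. ■

The multilinear extension $F(z)$ is the expected value of $f$ on a set that contains each $u$ independently with probability $z_u$. We use randomized pipage rounding.

**Lemma 2** [2] Given $z\in P$, one can sample, in polynomial time and without queries, a feasible set $X$ with $\Pr[u\in X]=z_u$ for all $u$ and $\mathbb Ef(X)\geqslant F(z)$.

**Proof** A group with a fractional coordinate has two, say $u$ and $v$. Move along $\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$ by a random step of mean zero that makes one of them integral. By submodularity, $F$ is convex in this direction. Repeat until all coordinates are integral. ■

## 3 Rebalancing Algorithm

This section turns a vector $y\in P$ into a random vector $z(\sigma)\in P$, where $\sigma$ is uniform on $(0,1]$. Each coordinate must satisfy two conditions, one for $f$ and one for $g$. Section 4 shows that these conditions yield the ratio $r$. Put $\pi=r\rho$.

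**Definition 3** A *profile* is a function $z:(0,1]\to[0,1]$ that is constant on $(0,\pi]$ and on $(\pi,1]$. Let $\bar z$ be its mean. The profile *serves* a number $y\in(0,1]$ if

$$a\int_0^1(1-z(\sigma))^{1/y}\,\mathrm d\sigma+(1-a)\Big(1-\frac{\bar z}y\Big)\leqslant\delta, \tag{6}$$

$$\gamma\bar z+c\int_0^{ry}z(\sigma)\,\mathrm d\sigma\geqslant ry. \tag{7}$$

The profiles serving a given $y$ form a convex set. For a number $y$, we write $p=1/y$ and $\eta=y-\rho$. We consider profiles $z(\sigma)=\rho+\kappa(\sigma)\eta$, call $\kappa$ the *slope*, and say that $\kappa$ serves $y$ if this profile does. Define

$$\tau_f=\frac{ab\theta}{\rho q(1-a+abL)},\qquad\tau_g=\frac\delta q.$$

Let $K(t)=\int_0^t\kappa(\sigma)\,\mathrm d\sigma$. By Formula (5), the left side of Formula (7) minus its right side equals $\eta\,(cK(ry)-\gamma(1-K(1)))$. Thus Formula (7) is equivalent to

$$\eta\Big(\frac{\tau_g}rK(ry)-(1-K(1))\Big)\geqslant0. \tag{8}$$

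We first examine constant slopes.

**Lemma 3** Let $x\geqslant0$. The constant slope $1/(1+x)$ serves $y$ if $\eta(\tau_fy-x)\geqslant0$ and $\eta(\tau_gy-x)\geqslant0$. If $\delta\geqslant1/e$, then the constant slope $1/(1+\tau_g\rho)$ serves every $y\in(0,1]$.

**Proof** The value $z=\rho+\eta/(1+x)$ lies between $\rho$ and $y$, and Formula (8) reduces to $\eta(\tau_gy-x)\geqslant0$. The other hypothesis gives

$$z\geqslant\psi:=\rho+\frac{\eta}{1+\tau_fy}.$$

The left side of Formula (6) decreases in $z$, so it suffices to check it at $\psi$.

Let $\tau_1=\theta/(\rho qL)$ and $\psi_1=\rho+\eta/(1+\tau_1y)$. Then $1/\psi_1=qL(p+\tau_1)$. As a function of $p$, this is the tangent of $N$ at $1/\rho$, since $N(1/\rho)=1/\rho$ and $N'(1/\rho)=qL$. Lemma 1(i) gives $\psi_1\geqslant1-e^{-Ly}$, that is, $(1-\psi_1)^p\leqslant b$.

Because $\tau_f/\tau_1=abL/(1-a+abL)$, we have

$$\psi=(1-\omega)\psi_1+\omega y,\qquad\omega=\frac{1-a}{(1-a+abL)(1+\tau_fy)}\in[0,1].$$

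Convexity of $(1-z)^p$ and Lemma 1(ii) now give

$$a(1-\psi)^p\leqslant ab-\frac{\omega ab\theta\eta}{\rho q}=ab-\frac{(1-a)\tau_f\eta}{1+\tau_fy}=ab-(1-a)\Big(1-\frac\psi y\Big).$$

Since $ab\leqslant\delta$, this proves Formula (6).

Finally, let $\delta\geqslant1/e$ and $x=\tau_g\rho$. Formula (8) holds, $a=1$, and the slope $\kappa$ lies in $[q,1]$. The inequality $q-\kappa\eta\leqslant e^{-y}$ holds for $\kappa=1$. It also holds for $\kappa=q$, because $(1-\rho)(1-\eta)\leqslant e^{-\rho-\eta}$. By linearity it holds in between, so $(1-z)^p\leqslant1/e\leqslant\delta$. ■

To preserve a group's budget, we will use the same slope for a value above $\rho$ and a value below $\rho$. Put

$$\mu=\tau_f/\tau_g,\qquad\hat\mu=\max\{\mu,1/\mu\}.$$

Lemma 3 supplies a common slope when the ratio of the two values is at least $\hat\mu$. For closer values we use the slope $\kappa^*(\sigma)=\bar\kappa Y(\sigma)$, where

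$$\bar\kappa=\frac1{1+\tau_f\rho},\qquad Y(\sigma)=\begin{cases}\mu,&\sigma\leqslant\pi;\\[2pt] \dfrac{1-\pi\mu}{1-\pi},&\sigma>\pi.\end{cases}$$

Note that $\mathbb EY=1$.

**Lemma 4** If $\delta<1/e$, then $\kappa^*$ serves every $y\in(0,1]$ with $\rho/\hat\mu\leqslant y\leqslant\rho\hat\mu$.

**Proof** The case $y=\rho$ follows from Lemma 3, so assume $y\ne\rho$.

*Step 1: Bounds on the parameters.* Since $\delta=ab$ or $a=1$, we have $\mu=(\theta/\rho)/(1-a+\delta L)$. By Formula (4) and $\delta<1/e$, the denominator lies in $[1-0.6535a,\,1]$. Therefore

$$\frac12+\frac\rho6\leqslant\frac\theta\rho\leqslant\mu\leqslant\frac{0.614}{1-0.6535a}<1.773. \tag{9}$$

In particular, $\hat\mu\leqslant2$ and $Y>0$.

Next, $q/b=e^{1-\theta}\leqslant e^{1-\rho/2}$, and $e^{1-\rho/2}+\rho$ decreases on $[0,1/2]$. Hence

$$c\geqslant\frac{ab}{q+\rho ab}\geqslant\frac a{q/b+\rho}\geqslant\frac ae.$$

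After multiplication by $1-a/e$ or by $2-a$, the bound $0.614/(1-0.6535a)$ is still increasing in $a$. Evaluating at $a=1$ gives

$$\gamma\mu<1.121,\qquad(1-a)\mu\leqslant1.773-\mu. \tag{10}$$

Let $\hat Y=\max_\sigma Y(\sigma)$. If $\mu\geqslant1$, then $\hat Y=\mu$. If $\mu<1$, then

$$\hat Y-1=\frac{\pi(1-\mu)}{1-\pi}\leqslant\frac{\rho(1-\mu)}q\leqslant\frac{\rho-\theta}q=L-1<0.39. \tag{11}$$

*Step 2: The values of $z$ lie in $[0,1]$.* Put $s=\bar\kappa\eta/q$, so that $1-z=q(1-Ys)$. If $y<\rho$, then $\rho\geqslant z\geqslant\rho-\hat Y\rho/2\geqslant0$. If $y>\rho$, we must show that $\hat Ys\leqslant1$.

Suppose first that $\mu\geqslant1$. Since $q\geqslant b$, we have $1-\bar\kappa=ab\theta/(q(1-a)+ab)\leqslant a\theta$. Thus

$$\mu s\leqslant(\mu-1)\frac{\mu\bar\kappa\rho}q=(\mu-1)\frac{1-\bar\kappa}\delta\leqslant(\mu-1)\frac\theta b\leqslant1.228(\mu-1).$$

By Formula (9), this gives $\hat Ys<0.95$ and $s<0.54$. If $\mu<1$, Formula (9) gives

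$$s\leqslant\frac\rho q\Big(\frac1\mu-1\Big)\leqslant\frac{\rho}{3+\rho}\cdot\frac{3-\rho}{1-\rho}\leqslant\frac57,$$

and so $\hat Ys\leqslant1.39\cdot5/7<1$.

*Step 3: Formula (7).* We have $(\tau_g/r)K(r\rho)=\tau_g\rho\mu\bar\kappa=1-\bar\kappa=1-K(1)$. Since $K$ is increasing, Formula (8) follows.

*Step 4: Reduction of Formula (6).* Put

$$\nu=\frac{(1-a)\theta}{1-a+abL}=(1-a)\rho\mu,\qquad t=p\nu s,\qquad W=\frac{(1-Y)s}{1-s},\qquad\xi=\frac y\rho.$$

We have $0\leqslant\nu\leqslant\theta<\rho$, which implies $t<1$. Direct substitution gives

$$\bar\kappa=\frac{qL}{1-\nu}\geqslant\ln2,\qquad L\eta=(1-\nu)s,\qquad(1-a)\Big(1-\frac{\bar z}y\Big)=abt.$$

Also $q^p=be^{L\eta p}$ and $1-Ys=(1-s)(1+W)$. The left side of Formula (6) therefore equals

$$ab\left(e^{ps-t}(1-s)^p\,\mathbb E(1+W)^p+t\right).$$

This is at most $ab\leqslant\delta$ provided that

$$Q:=\frac{\ln\mathbb E(1+W)^p+\Lambda(t)}{p\Lambda(s)}\leqslant1.$$

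We have $\mathbb EW=0$, and $W\geqslant-1$ by Step 2. By Formula (5), the variance of $Y$ is $\pi(\mu-1)^2/(1-\pi)=\gamma\rho(\mu-1)^2/q$. Moreover, $(p-1)\rho/q=(1-s/\bar\kappa)/\xi$. Thus Lemma 1(iv), whose condition $x<3$ is checked below, yields

$$\ln\mathbb E(1+W)^p\leqslant\frac{ps^2}2\cdot\gamma(\mu-1)^2\cdot\frac H\xi\cdot\frac{1-s/\bar\kappa}{(1-s)^2}. \tag{12}$$

*Step 5: The case $y>\rho$.* We claim that $H\leqslant\xi$. If $p\leqslant2$, then $H=2y\leqslant\xi$. If $p>2$, take $M=s/(1-s)\leqslant\eta/(1-y)$. Then $x\leqslant\eta/y=1-1/\xi$, so $H\leqslant1/(1-x)\leqslant\xi$.

We also have $1-s/\bar\kappa\leqslant1-s$ and $p\nu\leqslant1$. Formula (12) and Lemma 1(iii) give

$$Q\leqslant\gamma(\mu-1)^2\,\frac{2-s}{2(1-s)}+p\nu^2,$$

where $p\nu^2\leqslant\theta^2/\rho<0.19$.

(a) If $\mu\geqslant1$, then $\gamma(\mu-1)^2\leqslant1.121\cdot0.773^2/1.773<0.38$ and $s<0.54$. Hence $Q<0.38\cdot1.6+0.19<1$.

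(b) If $\mu<1$, then $\gamma(\mu-1)^2\leqslant1/4$ and $s\leqslant5/7$. Hence $Q<9/16+0.19<1$.

*Step 6: The case $y<\rho$.* Here $p>2$. Let $S=-s\leqslant(\rho/q)(1-1/\hat\mu)$, and take $M=(\hat Y-1)S$. Since $y\geqslant\rho/2$, we have $1-2y\leqslant q$. Therefore

$$x\leqslant(\hat Y-1)\frac{(1-2y)(\rho-y)}{yq}\leqslant(\hat Y-1)(\hat\mu-1).$$

From $\bar\kappa\geqslant\ln2$ we obtain

$$(1+S/\bar\kappa)(1+2S/3)\leqslant1+2.11S+S^2\leqslant1.03(1+S)^2.$$

Formula (12) and Lemma 1(iii) now give

$$Q\leqslant1.03\,\gamma(\mu-1)^2H\hat\mu+\frac{\hat\mu\nu^2}\rho\Big(1+\frac{2S}3\Big).$$

(a) If $\mu\geqslant1$, then $x<0.6$, $H<1.25$, and $S<0.44$. By Formula (10), the first term is at most $1.45(\mu-1)^2$. The second is at most $1.3\rho\mu(1.773-\mu)^2\leqslant1.45(1.773-\mu)^2$. Hence $Q\leqslant1.45\cdot0.773^2<1$.

(b) If $\mu<1$, then Formula (11) gives $x<0.39$, $H<1.15$, and $S<0.39$. Also $(1-\mu)^2/\mu\leqslant1/2$ and $\nu^2/(\rho\mu)\leqslant\nu<0.307$. Hence $Q<1.03\cdot1.15/2+0.307\cdot1.26<1$.

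This proves Formula (6) in every case. ■

Algorithm 1 pairs each element above $\rho$ with each element below $\rho$ in the same group, and then averages the slopes of the pairs.

**Algorithm 1 Rebalance**$(y)$

**input:** $y\in P$ with positive coordinates
**output:** a profile $z_u$ for each $u\in E$

For each group $E_j$, do the following.

1. Let $\eta_u=y_u-\rho$, $U=\{u\in E_j:\eta_u>0\}$, and $V=\{v\in E_j:\eta_v<0\}$. Let $D=\sum_{u\in U}\eta_u$ and $D'=\sum_{v\in V}|\eta_v|$.
2. For each $u\in U$ and $v\in V$:
   - if $\delta\geqslant1/e$, set $\kappa_{uv}=1/(1+\tau_g\rho)$;
   - otherwise, if $y_u\geqslant\hat\mu y_v$, set $\kappa_{uv}=1/(1+\max\{\tau_f,\tau_g\}y_v)$;
   - otherwise, set $\kappa_{uv}=\kappa^*$.
3. For $v\in V$, set $\kappa_v=\sum_{u\in U}(\eta_u/D)\kappa_{uv}$.
4. For $u\in U$, set $\kappa_u=1-D'/D+\sum_{v\in V}(|\eta_v|/D)\kappa_{uv}$.
5. Set $z_u=\rho+\kappa_u\eta_u$ for $u\in U\cup V$, and $z_u=\rho$ for the rest of $E_j$.

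**Lemma 5** If the constraint has density at least $\rho$, then $z_u$ serves $y_u$ for every $u$, and $z(\sigma)\in P$ for every $\sigma$.

**Proof** Each $\kappa_{uv}$ serves both $y_u$ and $y_v$. In the first two branches this follows from Lemma 3. In the third, $\rho/\hat\mu<y_v<y_u<\rho\hat\mu$, so Lemma 4 applies. By Lemma 3 with $x=0$, the slope $1$ serves every value that is at least $\rho$.

Since $D-D'=k_j-\rho|E_j|\geqslant0$, lines 3 and 4 form convex combinations of slopes serving the relevant value. This proves the first claim. In the sum over a group, the terms containing $\kappa_{uv}$ cancel, so $\sum_{u\in E_j}z_u(\sigma)=\rho|E_j|+D-D'=k_j$. ■

## 4 Multiplicative Weights Algorithm

Assume that the constraint has density at least $\rho$. By monotonicity, there is an optimal set $O$ with $|O\cap E_j|=k_j$ for all $j$. For a positive vector $y\in P$, let $X(y)$ be the random set obtained by running Algorithm 1, drawing $\sigma$, and rounding $z(\sigma)$ with Lemma 2.

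We will construct an affine function whose value is at least $r\cdot\mathrm{OPT}$ at $\mathbf 1_O$ and at most $\mathbb Eh(X(y))$ at $y$. If $X(y)$ is poor, this function gives a direction in which to move $y$.

For the supermodular part, order $E$ by nonincreasing $y_u$. Let $m_u$ be the marginal value under $g$ of $u$ with respect to its predecessors.

**Lemma 6** We have $0\leqslant rm_u\leqslant2g(\{u\})$ for all $u$, and

$$g(O)\leqslant\langle m,\mathbf 1_O\rangle,\qquad\mathbb Eg(X(y))\geqslant r\langle m,y\rangle.$$

**Proof** Let $w_u=g(\{u\})/\gamma$. Since $c\geqslant c^g$, we have $\gamma w_u\leqslant g(u|S)\leqslant w_u$ whenever $u\notin S$. The first claim follows from $r/\gamma=1/(1-\rho c)\leqslant2$. The second follows from supermodularity by inserting the elements of $O$ in the chosen order.

For any sets $X$ and $S$, we have $g(X)\geqslant g(X\cap S)+\gamma w(X\setminus S)$ and $g(X\cap S)\geqslant g(S)-w(S\setminus X)$. Hence

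$$g(X)\geqslant g(S)-w(S)+\gamma w(X)+c\,w(X\cap S).$$

Take $X=X(y)$ and $S=\{u:ry_u\geqslant\sigma\}$, with the same $\sigma$ that generates $X$. The set $S$ is a prefix of the order, so $g(S)=m(S)$. Also $\Pr[u\in S]=ry_u$. Therefore

$$\mathbb Eg(X)\geqslant r\langle m,y\rangle+\sum_{u\in E}w_u\Big(\gamma\bar z_u+c\int_0^{ry_u}z_u(\sigma)\,\mathrm d\sigma-ry_u\Big).$$

Each summand is nonnegative by Formula (7). ■

For the submodular part, let $f_0(S)=f(S)-(1-a)\sum_{u\in S}f(\{u\})$. Since $a\geqslant c_f$, this function is monotone and submodular, and $f_0(\{u\})=af(\{u\})$.

Draw $\sigma$ uniformly and, independently, an exponential variable $\zeta$ with mean one. Let

$$B=\{u:(1-z_u(\sigma))e^{\zeta y_u}\leqslant1\}.$$

Let $R$ contain each $u\in B$ independently with probability $1-(1-z_u(\sigma))e^{\zeta y_u}$. Put

$$\beta_u=\Pr[u\in B]=1-\int_0^1(1-z_u(\sigma))^{1/y_u}\,\mathrm d\sigma,$$

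and define the random vector $A$ by

$$A_u=\mathbf 1_B(u)\,f_0(u|R)+\big(r(1-a)+a(r-\beta_u)^+\big)f(\{u\}). \tag{13}$$

**Lemma 7** Let $C=\mathbb Ef_0(R)\geqslant0$. We have $0\leqslant A_u\leqslant2f(\{u\})$ for all $u$, and

$$rf(O)\leqslant C+\mathbb E\langle A,\mathbf 1_O\rangle,\qquad\mathbb Ef(X(y))\geqslant C+\mathbb E\langle A,y\rangle.$$

**Proof** Both terms of Formula (13) lie in $[0,f(\{u\})]$, which gives the first claim.

Order $O$ arbitrarily, and let $d_u\in[0,af(\{u\})]$ be the marginal value under $f_0$ of $u\in O$ with respect to its predecessors in $O$. By monotonicity and submodularity,

$$f_0(R)+\sum_{u\in O\cap B}f_0(u|R)\geqslant f_0(O\cap B)\geqslant\sum_{u\in O\cap B}d_u.$$

Taking expectations gives

$$C+\mathbb E\langle A,\mathbf 1_O\rangle\geqslant\sum_{u\in O}\Big(\big(\beta_u+(r-\beta_u)^+\big)d_u+r(1-a)f(\{u\})\Big)\geqslant rf(O).$$

For the last claim, fix $\sigma$ and let $F_0$ be the multilinear extension of $f_0$. Put $x_u(t)=(1-(1-z_u(\sigma))e^{ty_u})^+$ and $\phi(t)=F_0(x(t))$. The function $\phi$ is bounded, continuous, and piecewise smooth. While $x_u$ is positive, $x_u'=-y_u(1-x_u)$. Also $(1-x_u)\partial_uF_0(x)=\mathbb E[f_0(u|R)\mid\sigma,\zeta=t]$. So, apart from finitely many $t$,

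$$-\phi'(t)=\mathbb E\Big[\sum_{u\in B}y_uf_0(u|R)\ \Big|\ \sigma,\zeta=t\Big].$$

Integration by parts gives $F_0(z(\sigma))=\phi(0)=\int_0^\infty e^{-t}(\phi(t)-\phi'(t))\,\mathrm dt$. Averaging over $\sigma$ and applying Lemma 2, we obtain

$$\mathbb Ef(X(y))\geqslant C+\mathbb E\sum_{u\in B}y_uf_0(u|R)+(1-a)\sum_{u\in E}\bar z_uf(\{u\}).$$

It remains to show that

$$(1-a)\bar z_u/y_u\geqslant r(1-a)+a(r-\beta_u)^+.$$

If $\beta_u\leqslant r$, this is Formula (6). If $\beta_u>r$, it follows from $\bar z_u/y_u\geqslant\beta_u$, which holds by Bernoulli's inequality. ■

Algorithm 2 moves $y$ in the direction $A+rm$. Let $d=\max_uh(\{u\})$. Every singleton is feasible, so $d\leqslant\mathrm{OPT}$. If $d=0$, then $h$ vanishes because $\gamma>0$, so we assume $d>0$.

**Algorithm 2 Multiplicative weights with rebalancing**

**input:** $f$, $g$, the groups and budgets, $\rho\in(0,1/2]$, $\epsilon\in(0,1)$
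**output:** a feasible set $X$

1. Compute $c_f$, $c^g$, and $d$. Set $\lambda=\epsilon/(4d)$ and $T=\lceil8k\epsilon^{-2}\ln(1/\rho)\rceil$.
2. Set $y^1_u=k_j/|E_j|$ for all $j$ and $u\in E_j$.
3. For $t=1,\ldots,T$:
   - run Rebalance$(y^t)$, compute $m$, draw a fresh sample of $A$, and set $G^t=A+rm$;
   - set $\tilde y_u=y^t_u\exp(\lambda G^t_u)$ for all $u$;
   - for $u\in E_j$, set $y^{t+1}_u=\min\{1,\alpha_j\tilde y_u\}$, where $\alpha_j\in(0,1]$ is chosen so that $y^{t+1}(E_j)=k_j$.
4. Choose $t$ uniformly from $\{1,\ldots,T\}$ and return $X(y^t)$.

The factor $\alpha_j$ exists by continuity, because $\tilde y\geqslant y^t$, and it can be found by sorting. All iterates are positive vectors in $P$.

**Theorem 1** Let $0<\rho\leqslant1/2$, and suppose that $k_j\geqslant\rho|E_j|$ for all $j$. Given value oracles for $f$ and $g$ and any $\epsilon\in(0,1)$, Algorithm 2 returns a feasible solution $X$ of Formula (3) with

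$$\mathbb Eh(X)\geqslant\left(\min\left\{1-c_f(1-\rho)^{1/\rho},\ \frac{1-c^g}{1-\rho c^g}\right\}-\epsilon\right)\mathrm{OPT}.$$

It makes $O(nk\epsilon^{-2}\log(1/\rho))$ queries and $O(n^2k\epsilon^{-2}\log(1/\rho))$ other operations.

**Proof** Each iteration takes $O(n)$ queries and $O(n^2)$ operations, which gives the complexity bounds.

Apply Lemmas 6 and 7 conditionally on $y^t$. They give $0\leqslant G^t_u\leqslant2d$ and

$$\mathbb Eh(X(y^t))\geqslant r\cdot\mathrm{OPT}-\mathbb E\langle G^t,\mathbf 1_O-y^t\rangle,\qquad\mathbb E\langle G^t,y^t\rangle\leqslant\mathrm{OPT}. \tag{14}$$

For $u\in E_j$, write $\ln(y^{t+1}_u/\tilde y_u)=\ln\alpha_j-\chi_u$. Then $\chi_u\geqslant0$, and $\chi_u>0$ only if $y^{t+1}_u=1$. Both $\mathbf 1_O$ and $y^{t+1}$ sum to $k_j$ on $E_j$. Hence

$$\sum_{u\in O}\ln\frac{y^{t+1}_u}{\tilde y_u}\geqslant\sum_{u\in E}y^{t+1}_u\ln\frac{y^{t+1}_u}{\tilde y_u}\geqslant\sum_{u\in E}(y^{t+1}_u-\tilde y_u)=-\sum_{u\in E}y^t_u\big(e^{\lambda G^t_u}-1\big).$$

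Since $0\leqslant\lambda G^t_u\leqslant\epsilon/2$, we have $e^{\lambda G^t_u}-1\leqslant(1+\epsilon/2)\lambda G^t_u$. It follows that

$$\sum_{u\in O}\ln\frac{y^{t+1}_u}{y^t_u}\geqslant\lambda\langle G^t,\mathbf 1_O-y^t\rangle-\frac{\lambda\epsilon}2\langle G^t,y^t\rangle.$$

Summed over $t$, the left side is at most $k\ln(1/\rho)$. Taking expectations and using the second part of Formula (14), we get

$$\frac1T\sum_{t=1}^T\mathbb E\langle G^t,\mathbf 1_O-y^t\rangle\leqslant\frac{k\ln(1/\rho)}{\lambda T}+\frac\epsilon2\mathrm{OPT}\leqslant\epsilon\cdot\mathrm{OPT}.$$

The first part of Formula (14) completes the proof. ■

**Remark 1** Theorem 1 applies to every fairness constraint with $n\geqslant2$, by taking $\rho=\min\{1/2,\min_jk_j/|E_j|\}\geqslant1/n$. Fix curvatures with $c^g<1$ that are not both zero. Since $b\leqslant e^{-1-\rho/2}$, Formula (2) exceeds Formula (1) by $\Omega(\rho)$. Taking $\epsilon$ to be a small multiple of $\rho$ thus gives a guarantee strictly above Formula (1) in polynomial time. Formula (1) is in turn larger than $(1-c^g)/(2-c^g)$.

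## 5 Hardness

In this section, $a$ and $c$ are arbitrary numbers in $[0,1]$. We hide a good solution so that the answer to almost every query depends only on its size.

Let $V$ have $N$ elements, let $O\subseteq V$ have $K=\rho N$ elements, and let $\rho,\Delta\in(0,1)$ and $q=1-\rho$. Call $S\subseteq V$ *typical* if $|S\cap O|\leqslant\rho|S|+q\Delta K$.

**Lemma 8**

(i) There is a normalized monotone supermodular function $g_O$ with curvature at most $c$ such that $g_O(O)\geqslant1-\rho c-\Delta$ and, for typical $S$,

$$g_O(S)=\big((1-c)|S|+c(|S|-K)^+\big)/K.$$

(ii) If $\rho\leqslant1/2$, there is a normalized monotone submodular function $f_O$ with curvature at most $a$ such that $f_O(O)\geqslant1-\Delta$ and, for typical $S$,

$$f_O(S)=a\big(1-(1-|S|/N)^{1/\rho}\big)+(1-a)|S|/K.$$

**Proof** (i) Let $\ell_0(S)=0$, $\ell_1(S)=|S\cap O|-\rho K-q\Delta K$, and $\ell_2(S)=|S|-K$. Define

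$$g_O(S)=\big((1-c)|S|+c\max_i\ell_i(S)\big)/K.$$

Since $\varnothing\subseteq O\subseteq V$, for $i\leqslant j$ and all sets $S,T$ we have

$$\ell_i(S)+\ell_j(T)\leqslant\ell_i(S\cap T)+\ell_j(S\cup T).$$

Choosing maximizing indices for $S$ and $T$, and exchanging the two sets if necessary, shows that $\max_i\ell_i$ is supermodular. The marginal value under $g_O$ of a new element lies in $[(1-c)/K,1/K]$, which gives monotonicity and the curvature bound. For typical $S$, we have $\ell_1(S)\leqslant\rho\ell_2(S)\leqslant\ell_2(S)^+$, which gives the stated formula. The bound on $g_O(O)$ follows from $\ell_1(O)=q(1-\Delta)K$.

(ii) Let $p=1/\rho\geqslant2$. On $[0,1]^2$, define

$$\Psi(x,y)=\begin{cases}1-(1-\rho x-qy)^p,&x-y\leqslant\Delta;\\ 1-(1-x+q\Delta)(1-y-\rho\Delta)^{p-1},&x-y\geqslant\Delta.\end{cases}$$

On the line $x-y=\Delta$, the three expressions in parentheses coincide, and so do the values and gradients of the two pieces. On each piece, both partial derivatives are nonnegative and nonincreasing in both variables, because $p\geqslant2$. By continuity of the gradient, this holds on the whole square. Therefore

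$$f_O(S)=a\,\Psi\Big(\frac{|S\cap O|}K,\frac{|S\setminus O|}{N-K}\Big)+(1-a)\frac{|S|}K$$

is normalized, monotone, and submodular.

We have $\nabla\Psi(0,0)=(1,p-1)$ and $N-K=(p-1)K$. So the marginal value of a new element lies in $[(1-a)/K,1/K]$, which bounds the curvature. Typical sets are exactly those with $x-y\leqslant\Delta$, and $\rho x+qy=|S|/N$. Finally, $\Psi(1,0)\geqslant1-\Delta$. ■

**Theorem 2** Let $0<\rho\leqslant1/2$, $a,c\in[0,1]$, and $\epsilon\in(0,1)$. Fix any fairness constraint with $k_j=\rho|E_j|$ for all $j$. Suppose that a randomized algorithm makes at most $Q$ value queries and has expected ratio at least $r(a,c,\rho)+\epsilon$ whenever $c_f\leqslant a$ and $c^g\leqslant c$. Then

$$Q+1\geqslant\frac\epsilon2\exp\Big(\frac{\rho^2\epsilon^2n}{128}\Big).$$

**Proof** Choose $k_j$ elements uniformly from each group, independently across groups, and let $O$ be their union. Apply Lemma 8 with $V=E$ and $\Delta=\epsilon/8$. Use the pair $(f_O,0)$ if the first term of $r(a,c,\rho)$ is the smaller one, and the pair $(0,g_O)$ otherwise. Since $O$ is feasible and $1-\rho c\geqslant1/2$, a typical feasible set has ratio at most

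$$\frac{r(a,c,\rho)}{1-2\Delta}\leqslant r(a,c,\rho)+\frac\epsilon2.$$

Fix a set $S$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [18, Theorem 4]. Applying this in each group shows that Hoeffding's bound holds for $|S\cap O|$:

$$\Pr[S\text{ is not typical}]\leqslant\exp(-2\rho^2q^2\Delta^2n)\leqslant\exp(-\rho^2\epsilon^2n/128).$$

Fix the random bits of the algorithm, and answer its queries by the formulas for typical sets. These answers do not depend on $O$, so they determine a list of at most $Q$ queries and one output. If all sets in the list are typical, the true execution is the same. By the union bound, the expected ratio averaged over $O$ is at most

$$r(a,c,\rho)+\frac\epsilon2+(Q+1)\exp(-\rho^2\epsilon^2n/128).$$

Comparing this with the assumed ratio proves the theorem. ■

A fairness constraint has density at least $\rho$ exactly when its matroid polytope contains $\rho\mathbf 1_E$. For other matroids, this condition does not imply the guarantee of Theorem 1.

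**Proposition 1** Consider laminar matroids whose polytope contains $\frac12\mathbf 1_E$, and functions with $c_f\leqslant1$ and $c^g\leqslant0.4$. An expected ratio of $0.7497$ on this class requires $2^{\Omega(n)}$ queries, although $r(1,0.4,1/2)=0.75$.

**Proof** Let $E$ consist of disjoint sets $V_1$ and $V_2$ of size $N$, a multiple of $100$. A set $X$ is independent if $|X|\leqslant N$ and $|X\cap V_2|\leqslant0.53N$. The polytope of this laminar matroid contains $\frac12\mathbf 1_E$.

Choose $O_1\subseteq V_1$ and $O_2\subseteq V_2$ uniformly, with sizes $0.47N$ and $0.53N$. Apply Lemma 8 in each part, with $a=1$, $c=0.4$, and $\Delta=10^{-6}$, and set

$$f(S)=0.6\,f_{O_1}(S\cap V_1),\qquad g(S)=0.53\,g_{O_2}(S\cap V_2).$$

The set $O_1\cup O_2$ is independent, and its value is at least $1.01764-1.13\Delta$.

Let $X$ be independent and typical in both parts, with $|X\cap V_2|=tN$. Maximizing over $t\in[0,1]$ gives

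$$h(X)\leqslant0.6\,(1-t^{100/47}+t)\leqslant0.6\,(1+0.53\cdot0.47^{47/53})<0.76282.$$

The ratio of $X$ is thus below $0.7496$. A fixed set is typical in both parts with probability $1-2^{-\Omega(n)}$, so the last paragraph of the proof of Theorem 2 applies. ■

## 6 Conclusion

For proportional fairness constraints that select a fixed fraction $\rho\leqslant1/2$ of the ground set, Formula (2) is the optimal ratio for monotone submodular+supermodular maximization with polynomially many value queries to $f$ and $g$. The algorithm needs only a lower bound on the density, and for fixed $\rho$ and $\epsilon$ it has the same $O(nk)$ query bound as the greedy algorithm. For densities above $1/2$, Theorem 1 still applies with $\rho=1/2$, but we do not claim that it is optimal there. We also leave open the optimal ratio for the sum over general matroids of a given density, which by Proposition 1 can be smaller than Formula (2).
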